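# The Noise Threshold for Recovering Unambiguous Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazooji and Shomorony showed that clusters of arbitrary shape and density can be recovered from exact data when the clustering is unambiguous. We determine how much measurement noise such a clustering withstands. Suppose $n$ points of $\mathbb R^d$ are observed with independent $\mathcal N(0,\sigma^2I)$ errors, with $\sigma$ known, and density is measured with $N_p$ neighbors, where $3\le N_p\le n/(100K)$. We assume that a slightly strengthened form of unambiguity holds with a large constant margin after distances below a resolution $\tau$ are rounded up to $\tau$. In every dimension, the threshold resolution for exact recovery of $K$ clusters is, up to constant factors,

$$
\sigma\sqrt{\log n}+\sigma\Big(\frac{d\log n}{N_p}\Big)^{1/4}\quad(K=2),\qquad
\sigma\sqrt{\log n}+\sigma(d\log n)^{1/4}\,\frac{\log(n/N_p)}{\log n}\quad(K\ge3).
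$$

Three clusters can therefore be polynomially harder than two. The second threshold is attained in nearly the time needed to compute all pairwise distances, and the first by an exponential-time procedure. For fixed margins in $(1,3/2]$, both thresholds become $\sigma\sqrt{\log n}+\sigma(d\log n)^{1/4}$.

## I. Introduction

A dataset can often be cut along its gaps into $K$ pieces in several ways. Mazooji and Shomorony [1] proposed a criterion for when one of these ways is the right one. Every cluster should be better connected internally than to the rest of the data (weak separability). Also, when gaps are measured relative to the spacing at density peaks, the gaps between clusters should exceed those within clusters (local maximum separability, or LM-separability). At most one $K$-clustering has both properties, and their algorithm finds it.

That guarantee concerns exact coordinates. In high dimension, noise of size $\sigma$ per coordinate moves each point by about $\sigma\sqrt d$, which can be far more than any gap. Mixtures of a few spherical Gaussians can nevertheless be clustered at gaps of order $\sigma\sqrt{\log n}$ once $n\ge d$, because many points can be averaged. We ask whether the same holds for every unambiguous clustering.

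We answer this with matching upper and lower bounds, for Gaussian noise of known variance and the quantitative form of unambiguity in Definition 1. No smoothness, intrinsic dimension, or sampling model is assumed for the clean data. For large constant margins, we find that

- two clusters of arbitrary shape are, up to constants, no harder to recover than two point masses, the smaller having about $N_p$ points;
- under the same condition, a $3$-clustering can be narrowed down to two candidates;
- choosing between the two candidates can require polynomially less noise, and a nearly quadratic-time algorithm attains the optimal order.

For example, let $d=n$ and $N_p=n/1000$. The threshold is of order $\sigma\sqrt{\log n}$ for two clusters and $\sigma n^{1/4}(\log n)^{-3/4}$ for three. The reason is that noise hides the height of a density peak much sooner than it hides a gap, and LM-separability depends on those heights.

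Sections II and III cover earlier work and notation. Section IV states the results, and Sections V and VI prove the two main theorems. Small margins are treated in the appendix.

## II. Related Work

The closest work is [1], which has no noise model. Statistical guarantees for density-based clustering usually concern the density from which the observations are drawn [2]. Balakrishnan et al. [3] also recover clusters of clean data on a manifold, under bounded noise that is small compared with the separation. Ranking peaks by prominence goes back to persistence-based clustering [4]. The scale $\sigma(d\log n)^{1/4}$, above which noisy pairwise distances are reliable, is familiar from nearest neighbor search [5]. Huang, Jiradilok and Mossel [6] study a different problem, in which the noise acts on pairwise observations.

For balanced mixtures of $K$ spherical Gaussians, the squared separation needed for exact recovery has order $\sigma^2(\log n+\sqrt{dK\log n/n})$ [7], [8]. See [9]–[11] for efficient algorithms and their limits. In those models the clean data occupy $K$ locations. Theorem 2 obtains the corresponding rate for arbitrary shapes, up to a list whose size depends only on $K$. Theorem 1 shows that the rate changes when one must pick the unambiguous member of the list.

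The idea we borrow most directly is due to Carpentier, Delattre, Roquain and Verzelen [12]. They estimate the smallest of $n$ scalar Gaussian means when $N\le n/2$ of them attain the minimum. Using Chebyshev polynomials and the Laplace transform, they obtain the rate $\log^2(n/N)/\log^{3/2}n$. The same mechanism produces our logarithmic factors, applied to squared distances from centers that are themselves unknown. Exponential weighting by squared norms also appears in [13]. We further use moment matching [14], [15], amplification polynomials [16], a leave-out analysis of the exponential mechanism [17], and Gaussian data fission [18].

## III. Preliminaries

The clean dataset $X=(x_1,\dots,x_n)$ is an arbitrary sequence in $\mathbb R^d$. We observe $y_i=x_i+\sigma z_i$, where the $z_i$ are independent standard Gaussian vectors. A $K$-clustering $C$ is a partition of the indices into $K$ nonempty clusters. Write

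$$N=N_p,\qquad N'=\lceil N/2\rceil,\qquad L=\log n,\qquad \ell=\log(n/N).$$

Throughout, $K\ge2$, $3\le N\le n/(100K)$, and $n$ exceeds an absolute constant. The dimension $d$ is unrestricted. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly in everything else. Running times count real arithmetic operations, exponentials, and Gaussian draws.

Fix a resolution $\tau>0$. The *sparsity* $\epsilon_k(i)$ is the least $r\ge\tau$ such that the closed ball of radius $r$ about $x_i$ contains at least $k$ points of $X$. The link between $i$ and $j$ has length

$$m(i,j)=\max\{|x_i-x_j|,\epsilon_N(i),\epsilon_N(j)\}.$$

Let $\epsilon(i,j)$ be the minimum, over chains from $i$ to $j$, of the longest link, with $\epsilon(i,i)=\epsilon_N(i)$. The *width* and *gap* of a cluster $c$ are

$$\epsilon^*(c)=\max_{i,j\in c}\epsilon(i,j),\qquad g(c)=\min_{i\in c,\ j\notin c}\epsilon(i,j).$$

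We use the following standard bounds [19]. If $\zeta\sim\mathcal N(0,s^2I_d)$ and $v$ is fixed, then with probability at least $1-4e^{-t}$,

$$|\langle v,\zeta\rangle|\le s|v|\sqrt{2t},\qquad \big||\zeta|^2-ds^2\big|\le2s^2(\sqrt{dt}+t).\tag{1}$$

For $s\le1$, taking $t=6L$ gives

$$2|\langle v,\zeta\rangle|\le\tfrac12|v|^2+24L,\quad \big||\zeta|^2-ds^2\big|\le12s^2(\sqrt{dL}+L),\quad |\zeta|^2\le20s^2(d+L).\tag{2}$$

With high probability, (2) holds simultaneously for any $n^5$ given pairs $(v,\zeta)$.

Each observation can be split into six independent *views*. Draw $\eta_1,\dots,\eta_6$ independently from $\mathcal N(0,6\sigma^2I)$, afresh for each $i$, and set $y_i^{(a)}=y_i+\eta_a-\bar\eta$. Computing covariances shows that the $y_i^{(a)}$ are independent with law $\mathcal N(x_i,6\sigma^2I)$. In the upper bounds we rescale so that each view has noise covariance $I$. In the lower bounds we take $\sigma=1$.

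## IV. Results

### A. Unambiguity at a Given Resolution

Define

$$A_{\rm in}=\max_{c\in C}\max_{i,j\in c}\frac{\epsilon(i,j)}{\max\{\epsilon_{N'}(i),\epsilon_{N'}(j)\}},\qquad A_{\rm out}=\min_{c\in C}\frac{g(c)}{\min_{i\in c}\epsilon_N(i)}.$$

**Definition 1.** For a margin $\gamma>1$, the clustering $C$ is *$(\gamma,\tau)$-unambiguous* if $g(c)\ge\gamma\epsilon^*(c)$ for every $c\in C$, and $A_{\rm out}\ge\gamma A_{\rm in}$.

These are the weak separability and LM-separability of [1], with three changes. Distances below $\tau$ are not distinguished, the inequalities have a margin, and $N'$ replaces $N$ in the denominator of $A_{\rm in}$. The last change prevents the answer from depending on an exact neighbor count. Among our upper bounds, only Theorem 1(a) uses it.

We need the recovery guarantee of [1] for estimated quantities. Given symmetric dissimilarities $\delta(i,j)$ and radii $r_i>0$, define link lengths $\hat m(i,j)=\max\{\delta(i,j),r_i,r_j\}$. Define $\hat\epsilon$, $\hat\epsilon^*$, $\hat g$, $\hat A_{\rm in}$ and $\hat A_{\rm out}$ from these links, with $r_i$ replacing both sparsities.

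**Lemma 1** (after [1]). *If $\hat\epsilon^*(c)<\hat g(c)$ for all $c\in C$ and $\hat A_{\rm in}<\hat A_{\rm out}$, then $C$ can be computed from $\delta$, $r$ and $K$ in $O(n^2)$ time.*

*Proof.* Compute $\hat\epsilon$ from a minimum spanning tree, and order the indices by increasing $r_i$. Give $i$ the score $\min_{j\text{ before }i}\hat\epsilon(i,j)/r_i$, which is infinite for the first index. The first index of each cluster scores at least $\hat A_{\rm out}$, and all others score at most $\hat A_{\rm in}$. The $K$ highest scores therefore give one seed per cluster. Every index is strictly closer in $\hat\epsilon$ to its own seed than to any other. ∎

In particular, a $(\gamma,\tau)$-unambiguous $K$-clustering is unique.

Estimators are given $K$, $N$, $\sigma$ and $\tau$. We call recovery *impossible at $(\gamma,\tau)$* if every estimator, on some dataset with a $(\gamma,\tau)$-unambiguous $K$-clustering, returns that clustering with probability at most $2/3$. Below, $\gamma_0$ and $\kappa$ are sufficiently large absolute constants.

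### B. Three or More Clusters

**Theorem 1.** *Let $K\ge3$ and $\tau_3=\sigma\big(\sqrt L+(dL)^{1/4}\ell/L\big)$.*

*(a) If $\tau\ge\kappa\tau_3$, every $(\gamma_0,\tau)$-unambiguous $K$-clustering can be recovered with high probability in $O(n^2(d+L)L^3)$ time.*

*(b) For every $\gamma>1$, recovery is impossible at $(\gamma,\tau)$ if $\tau\le\tau_3/(\kappa\gamma)$.*

When $N\le n^{1-a}$ for a fixed $a>0$, no method improves on debiasing the pairwise distances by more than a constant factor. When $N$ is proportional to $n$, the dimension-dependent term improves by a factor of order $\log n$, and by no more.

### C. Two Clusters

**Theorem 2.** *Let $K\ge 2$ and $\tau_2=\sigma\big(\sqrt L+(dL/N)^{1/4}\big)$.*

*(a) Suppose $\tau\ge\kappa\tau_2$ and $g(c)\ge\gamma_0\epsilon^*(c)$ for all $c\in C$. An exponential-time procedure outputs at most $\frac1K\binom{2K-2}{K-1}$ clusterings, which include $C$ with high probability. In particular, it recovers $C$ when $K=2$.*

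*(b) For every $\gamma>1$, recovery is impossible at $(\gamma,\tau)$ if $\tau\le\tau_2/(\kappa\gamma)$.*

For $K=3$ the list has at most two entries. The whole difference between $\tau_2$ and $\tau_3$ is then the cost of one binary decision.

### D. Small Margins

The constant $\gamma_0$ in these theorems cannot be brought close to $1$.

**Theorem 3.** *Let $K\ge2$ and $\tau_1=\sigma\big(\sqrt L+(dL)^{1/4}\big)$.*

*(a) For every $\gamma>1$ there is $\kappa_\gamma$ such that, if $\tau\ge\kappa_\gamma\tau_1$, every $(\gamma,\tau)$-unambiguous $K$-clustering can be recovered with high probability in $O(n^2d)$ time.*

*(b) If $1<\gamma\le3/2$ and $\tau\le\tau_1/\kappa$, recovery is impossible at $(\gamma,\tau)$.*

## V. Algorithm and Proof of Theorem 1

At resolution $\tau_3$, individual distances cannot always be estimated. The algorithm instead represents each point by a weighted average of clean points, and certifies that many clean points lie near that average. We first show that this suffices.

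### A. Sketches

**Definition 2.** For $B\ge1$, a pair $(\delta,r)$ is a *$B$-sketch* of $X$ if there are points $u_1,\dots,u_n$, not necessarily known, such that

$$|u_i-x_i|\le B\epsilon_N(i),\qquad \tau\le r_i\le B\epsilon_N(i),\qquad \big|\delta(i,j)-|u_i-u_j|\big|\le\tau.$$

It is *certified* if, for every $i$, at least $N'$ points of $X$ lie within $Br_i$ of $u_i$.

**Lemma 2.** *Let $(\delta,r)$ be a $B$-sketch, let $\gamma>16B^3$, and suppose $g(c)\ge\gamma\epsilon^*(c)$ for all $c$. Then $\hat\epsilon^*(c)<\hat g(c)$ for all $c$. If the sketch is certified and $A_{\rm out}\ge\gamma A_{\rm in}$, then also $\hat A_{\rm in}<\hat A_{\rm out}$.*

*Proof.* The triangle inequality gives $\hat m\le4Bm$, so $\hat\epsilon\le4B\epsilon$.

If $i\in c$ and $j\notin c$, then $\epsilon(i,j)\ge\gamma\max\{\epsilon_N(i),\epsilon_N(j)\}$. Since $m(i,j)\ge\epsilon(i,j)$, it follows that $|x_i-x_j|\ge\epsilon(i,j)\ge g(c)$. Hence

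$$\delta(i,j)\ge(1-3B/\gamma)|x_i-x_j|\ge g(c)/2.$$

Every chain leaving $c$ has such a link, so $\hat g(c)\ge g(c)/2>4B\epsilon^*(c)\ge\hat\epsilon^*(c)$. We also obtain $\hat A_{\rm out}\ge A_{\rm out}/(2B)$.

Now suppose the sketch is certified. For each $i$, choose $i'$ with $|x_{i'}-u_i|\le Br_i$. Then $\epsilon_{N'}(i')\le2Br_i$. Also $|x_i-x_{i'}|\le2B^2\epsilon_N(i)$, so $i$ and $i'$ lie in the same cluster.

Take $i,j$ in one cluster and put $R=\max\{r_i,r_j\}$. Then $\epsilon_N(i')\le\epsilon(i',j')\le2BA_{\rm in}R$. Since $A_{\rm in}\ge1$,

$$\hat\epsilon(i',j')\le8B^2A_{\rm in}R,\qquad \hat m(i,i')\le Br_i+B\epsilon_N(i')+\tau\le4B^2A_{\rm in}R.$$

The same bound holds for $\hat m(j,j')$. Thus $\hat A_{\rm in}\le8B^2A_{\rm in}<A_{\rm out}/(2B)\le\hat A_{\rm out}$. ∎

For $w\in\mathbb R^n$, write $u_w=\sum_iw_ix_i$. Such averages can be compared even when their coordinates cannot be estimated.

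**Lemma 3.** *Fix a list of at most $n^2$ vectors $w$ with $|w|^2\le\omega\le1$, each with a number $r_w\ge0$. Put $\eta^2=L+\sqrt{\omega dL}$. With high probability:*

*(a) one view gives all distances $|u_w-u_{w'}|$ to within $O(\eta)$;*

*(b) two views give, for every $i$, a list element $w(i)$ with*

$$|x_i-u_{w(i)}|^2+r_{w(i)}^2\le3\min_w\big(|x_i-u_w|^2+r_w^2\big)+O(\eta^2).$$

*Proof.* Applying $w$ to the first view gives $\hat u_w=u_w+\zeta_w$, with $\zeta_w\sim\mathcal N(0,|w|^2I)$. Estimate $D=|u_w-u_{w'}|$ by

$$\delta=\big(|\hat u_w-\hat u_{w'}|^2-d|w-w'|^2\big)_+^{1/2}.$$

By (1), $|\delta^2-D^2|=O(D\sqrt L+\eta^2)$. Treating $D\ge\eta$ and $D<\eta$ separately gives (a).

Write the second view as $x_i+z_i'$, and let $w(i)$ minimize $|x_i+z_i'-\hat u_w|^2-d|w|^2+r_w^2$. This score equals $|z_i'|^2+|x_i-u_w|^2+r_w^2$ plus the error

$$2\langle x_i-u_w,z_i'-\zeta_w\rangle-2\langle z_i',\zeta_w\rangle+\big(|\zeta_w|^2-d|w|^2\big).$$

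By (1) and (2), conditioning on $\zeta_w$ for the middle term, the error has absolute value at most $\frac12|x_i-u_w|^2+O(\eta^2)$. Since $|z_i'|^2$ does not depend on $w$, (b) follows. ∎

Applying part (a) to the coordinate vectors gives the *debiased distances* $\delta(i,j)$, with error $O(\tau_1)$. If $\ell>L/2000$, this error is at most $\tau$ under the hypothesis of Theorem 1(a). Let $r_i$ be the larger of $\tau$ and the $N$th smallest value of $\delta(i,\cdot)$. This is a certified $2$-sketch with $u_i=x_i$, and Lemmas 1 and 2 recover $C$.

In the next two subsections we may therefore assume $\ell\le L/2000$, together with $\tau\ge\kappa\tau_3$.

### B. Counting Clean Points in a Ball

Set

$$h=\lceil\ell\rceil+5,\qquad p=\lfloor L/(500h)\rfloor,\qquad M=(2h-1)p.$$

Then $h\le3\ell$, $p\ge L/(1000h)$, and $M\le L/250$. The next lemma constructs a soft indicator of a ball that has an unbiased estimator with moderate moments.

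**Lemma 4.** *There is a function $F:[0,\infty)\to[0,1]$ with*

$$F(s)\ge1-s\quad(s\le1/2),\qquad F(s)\le(4/s)^h\quad(s>0),$$

*and there are functions $\Phi_{\rho,b}$, evaluable in $O(L)$ operations, with the following property. Suppose $\rho\ge\tau$, $b\le20(d+L)$, and $|v|^2=b+s\rho^2$ with $s\ge0$. For standard Gaussian $z$,*

$$\mathbb E\,\Phi_{\rho,b}(|v+z|^2)=F(s),\qquad \big\|\Phi_{\rho,b}(|v+z|^2)\big\|_{L^4}\le n^{0.02}e^{-s/(2p^2)}.$$

*Proof.* The identity

$$Q(\cos^2\phi)=\cos^2\phi\,\Big(\frac{\sin p\phi}{p\sin\phi}\Big)^2$$

defines a polynomial $Q$ of degree $p$ mapping $[0,1]$ into itself, with $Q(0)=0$ and $Q(1)=1$. The Markov brothers' inequality gives $|Q'|\le p^2$ on $[0,1]$. Also $Q(t)\le t/(p^2(1-t))$. Therefore

$$1-s\le Q(e^{-s/p^2})\le1/s.$$

Let $H(q)=\mathbb P(\mathrm{Bin}(2h-1,q)\ge h)$. This polynomial satisfies $H(q)\le(4q)^h$, and $H(q)\ge q$ for $q\in[1/2,1]$. Hence $F(s)=H(Q(e^{-s/p^2}))$ has the stated bounds.

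Write $H(Q(t))=\sum_{k=1}^Ma_kt^k$. This polynomial is bounded by $1$ on $[0,1]$. Bernstein's growth inequality bounds it by $(3+\sqrt8)^M\le6^M$ on the complex unit disc. Thus $\sum_k|a_k|\le M6^M\le n^{0.01}$.

Put $\xi_k=k/(p\rho)^2$ and define

$$\Phi_{\rho,b}(T)=\sum_{k=1}^Ma_k(1-2\xi_k)^{-d/2}\exp\Big(\xi_kb-\frac{\xi_kT}{1-2\xi_k}\Big).$$

Since $\rho\ge\kappa\tau_3$,

$$\xi_k\le\frac{2000h^2}{L\rho^2}=O(\kappa^{-2})\min\{1,\sqrt{L/d}\}.\tag{3}$$

In particular, $\xi_k\le1/6$. For $t\ge0$, Gaussian integration gives

$$\mathbb Ee^{-t|v+z|^2}=(1+2t)^{-d/2}\exp\Big(-\frac{t|v|^2}{1+2t}\Big).$$

So the $k$th term of $\Phi_{\rho,b}$, without its coefficient $a_k$, has mean $e^{-ks/p^2}$. This proves unbiasedness. With $\xi=\xi_k$, the fourth moment of that term is

$$(1-2\xi)^{-3d/2}(1+6\xi)^{-d/2}\exp\Big(\frac{24\xi^2b-4\xi s\rho^2}{1+6\xi}\Big)\le e^{500\xi^2(d+L)}e^{-2s/p^2}.$$

Here we used $-\frac32\log(1-2\xi)-\frac12\log(1+6\xi)\le15\xi^2$. By (3), the first factor on the right is at most $n^{0.04}$ for large $\kappa$. Minkowski's inequality completes the proof. ∎

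Let $\nu(u,r)$ be the number of points of $X$ within distance $r$ of $u$. We now count around a center known only through a perturbed copy $u+\zeta$.

**Lemma 5.** *Fix $u$, $\zeta$, $b$ and $\rho\ge\tau$ such that $|\zeta|^2\le20(d+L)$ and, for all $i$,*

$$2|\langle x_i-u,\zeta\rangle|\le\tfrac12|x_i-u|^2+\frac{\rho^2}{100},\qquad \frac{\rho^2}{100}\le|\zeta|^2-b\le\frac{\rho^2}{50}.\tag{4}$$

*For a fresh view $(y_i')$, let $\Phi_i=\Phi_{\rho,b}(|y_i'-u-\zeta|^2)$. With probability at least $1-n^{-3/2}$, both of the following hold.*

*(a) $\ 0.95\,\nu(u,\rho/10)-N/20\le\sum_i\Phi_i\le\nu(u,5\rho)+N/10$.*

*(b) If $\nu(u,\rho/10)\ge N$, the weights $w_i=\Phi_i/\sum_j\Phi_j$ satisfy $|u_w-u|\le6\rho$ and $|w|^2\le n^{-1/6}$.*

*Proof.* Let $D_i=|x_i-u|$, $s_i=(|x_i-u-\zeta|^2-b)/\rho^2$, and $F_i=F(s_i)$. By (4),

$$\frac{D_i^2}{2\rho^2}\le s_i\le\frac{3D_i^2}{2\rho^2}+0.03.$$

Thus Lemma 4 applies, and $F_i\ge0.95$ when $D_i\le\rho/10$. When $D_i>5\rho$, we have $F_i\le(8\rho^2/D_i^2)^h\le e^{-h}\cdot5\rho/D_i$. Since $ne^{-h}\le N/100$,

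$$\sum_{D_i>5\rho}F_i\le\frac N{100},\qquad \sum_{D_i>5\rho}F_iD_i\le\frac{\rho N}{20}.\tag{5}$$

The $\Phi_i$ are independent, with $\|\Phi_i\|_{L^4}\le n^{0.02}$ and

$$D_i\|\Phi_i\|_{L^4}\le n^{0.02}\rho\sqrt{2s_i}\,e^{-s_i/(2p^2)}\le n^{0.02}p\rho.$$

Independent centered vectors satisfy $\mathbb E|\sum_iV_i|^4\le3n^2\max_i\mathbb E|V_i|^4$. As $N\ge n^{0.9995}$, Markov's inequality shows that, except with probability $O(n^{-1.9})$,

$$\Big|\sum_i(\Phi_i-F_i)\Big|\le\frac N{20},\qquad \Big|\sum_i(\Phi_i-F_i)(x_i-u)\Big|\le\frac{\rho N}{20}.\tag{6}$$

Also $\mathbb E(\sum_i\Phi_i^2)^2\le n^{2.08}$, so $\sum_i\Phi_i^2\le n^{1.8}$ except with probability $n^{-1.52}$.

Part (a) follows from (5) and (6). Under the hypothesis of (b), $\sum_i\Phi_i\ge0.9N$, so $|w|^2\le n^{1.8}/(0.9N)^2\le n^{-1/6}$. Finally,

$$\Big|\sum_i\Phi_i(x_i-u)\Big|\le5\rho\sum_iF_i+\frac{\rho N}{10}\le6\rho\sum_i\Phi_i.\qquad∎$$

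### C. The Algorithm

We use Lemma 5 twice. In the first use, the perturbed center is a single observation. Its squared noise length is unknown, so we try every plausible offset $b$, and a wrong guess may suggest a density peak that does not exist. In the second use, the center is an average with small weights. Its squared noise length is predictable, so the count can be trusted.

**Algorithm 1: Certified seed expansion**

1. Compute debiased distances from view 1. Let $\tilde r_j$ be the larger of $L\tau$ and the $N$th smallest debiased distance from $j$.
2. *Propose.* Loop over all indices $j$, all $\rho\in\{\tau,2\tau,4\tau,\dots\}$ with $5\tilde r_j/L\le\rho\le40\tilde r_j$, and all multiples $b$ of $\rho^2/100$ with $|b-d|\le12(\sqrt{dL}+L)+\rho^2$. Form
$$w_i\propto\Phi_{\rho,b}\big(|y_i^{(2)}-y_j^{(1)}|^2\big),\qquad \sum_iw_i=1.$$
Keep $w$ if it is defined and $|w|^2\le n^{-1/6}$, and give it radius $r_w=70\rho$.
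3. *Certify.* For each proposal, put $\hat u=\sum_iw_iy_i^{(3)}$ and $b=d|w|^2-0.015\,r_w^2$. Retain it if
$$\sum_i\Phi_{r_w,b}\big(|y_i^{(4)}-\hat u|^2\big)\ge0.8N.$$
4. *Assign.* Apply Lemma 3 to the retained list, using views 5 and 6. Set $r_i=r_{w(i)}$, and let $\delta(i,j)$ be the estimate of $|u_{w(i)}-u_{w(j)}|$.
5. Apply Lemma 1 to $(\delta,r)$.

**Lemma 6.** *With high probability, Step 4 produces a certified $2500$-sketch. Algorithm 1 runs in $O(n^2(d+L)L^3)$ time.*

*Proof.* Each $j$ gives $O(\log L)$ scales and $O(L^2)$ offsets per scale, so there are at most $nL^3$ proposals. Each costs $O(n(d+L))$ operations in Steps 2 to 4. The remaining work is $O(n^2d)$.

*Every point has a good proposal.* The debiased distances have error at most $L\tau$, so $\tilde r_j/(2L)\le\epsilon_N(j)\le2\tilde r_j$. Step 2 therefore tries some $\rho\in[10\epsilon_N(j),20\epsilon_N(j)]$. Condition on view 1, and take $u=x_j$ and $\zeta=y_j^{(1)}-x_j$. By (2), one of the offsets tried satisfies (4). Lemma 5(b) and a union bound give, for every $j$, a proposal $w$ at this scale with $|u_w-x_j|\le6\rho$. In particular, $\nu(u_w,r_w/10)\ge N$.

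*Certification is correct.* The proposals are independent of view 3. For each one, $\zeta=\hat u-u_w$ is conditionally $\mathcal N(0,|w|^2I)$. By (2),

$$\big||\zeta|^2-d|w|^2\big|\le12n^{-1/6}(\sqrt{dL}+L)\le r_w^2/200.$$

The other bounds in (2) complete the hypotheses of Lemma 5, with center $u_w$ and scale $r_w$. Apply Lemma 5(a) to view 4, with a union bound over all proposals. Every good proposal has sum at least $0.9N$ and is retained. Every retained proposal has $\nu(u_w,5r_w)\ge0.7N\ge N'$.

*The assignment is accurate.* In Lemma 3 we have $\omega=n^{-1/6}\le L^{-4}$, so $\eta=O(\tau_3)$. For large $\kappa$, the distance errors are at most $\tau$, and

$$|x_i-u_{w(i)}|^2+r_i^2\le3(6^2+70^2)\big(20\epsilon_N(i)\big)^2+\tau^2\le\big(2500\,\epsilon_N(i)\big)^2.$$

Taking $u_i=u_{w(i)}$ verifies Definition 2. ∎

Lemmas 1, 2 and 6 prove Theorem 1(a).

### D. The Converse

A *remote cluster* consists of $N$ coincident points placed sufficiently far from everything else. We add remote clusters, identically under all hypotheses, to bring the number of clusters up to $K$.

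**Lemma 7.** *For $K\ge2$ and $\gamma>1$, recovery is impossible if $\tau\le\tau_2/(400\gamma)$.*

*Proof.* Let $\Delta^2=\max\{L/4,\sqrt{dL/(4N)}\}$, so that $\Delta\ge\tau_2/4$. Draw $v\sim\mathcal N(0,tI)$ with $t=\Delta^2/d$. Put the first $N$ points at $v$ and add $K-2$ remote clusters. Among the remaining indices, of which there are at least $n/2$, choose $J$ uniformly. Put $x_J=v$ and put the rest at $0$.

With probability at least $0.97$, we have $|v|\ge\Delta/100\ge\gamma\tau$ and the remote clusters are far from $v$. Clustering by location is then $(\gamma,\tau)$-unambiguous, and it determines $J$.

Compare the law of the observations given $J$ with the law in which $x_J$ also equals $0$. Given the first $N$ observations, $v$ has law $\mathcal N(\mu,sI)$, where $s=t/(1+Nt)$ and $\mathbb E|\mu|^2=d(t-s)$. The Kullback–Leibler divergence is therefore

$$\frac d2(t-s)+\frac d2\big(s-\log(1+s)\big)\le\min\{\Delta^2,N\Delta^4/d\}\le L/4.$$

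By Fano's inequality, $J$ is recovered with probability at most $1/4+o(1)$. Conditional on the event above, the success probability is still below $2/3$. ∎

The other term in $\tau_3$ comes from hiding a density peak inside a diffuse cloud.

**Lemma 8.** *Let $K\ge3$ and $d\ge50L$. There is $R=\Omega\big((dL)^{1/4}\ell/L\big)$ such that, for every $\gamma>1$, recovery is impossible if $\tau\le R/(4\gamma)$.*

*Proof.* Set

$$k=\lceil L\rceil,\qquad a=\frac{\sqrt{dk}}{40},\qquad N_1=\max\{N,\sqrt n\},\qquad R=\frac{\sqrt a}{3k}\log\frac n{20N_1}.$$

Then $R$ has the stated order, and $R\le\sqrt a/3$.

*Two laws for the squared radius.* Let $s_1,\dots,s_k$ be the extremal points of the Chebyshev polynomial $T_{k-1}$, mapped to $[R^2,a]$. Lagrange interpolation gives $f(0)=\sum_j\alpha_jf(s_j)$ for all polynomials $f$ of degree less than $k$. The $\alpha_j$ alternate in sign, so

$$\Lambda:=\sum_j|\alpha_j|=T_{k-1}\Big(\frac{a+R^2}{a-R^2}\Big)\le\Big(\frac{\sqrt a+R}{\sqrt a-R}\Big)^{k}\le e^{3kR/\sqrt a}=\frac n{20N_1}.$$

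Consider the signed measure with mass $1$ at $0$ and mass $-\alpha_j$ at $s_j$. Its positive and negative parts each have mass $(1+\Lambda)/2\le\Lambda$. Normalize them to probability measures $\pi_0$ and $\pi_1$. These have equal moments through order $k-1$. Moreover, $\pi_0(\{0\})\ge20N_1/n$, while $\pi_1$ is supported on $[R^2,a]$.

A *cloud of type $e\in\{0,1\}$* consists of independent points, each obtained by drawing $s\sim\pi_e$ and adding $\mathcal N(0,(s/d)I)$ to a fixed center.

*The types are indistinguishable after noise.* Let $p_s$ be the density of $\mathcal N(0,(1+s/d)I)$, continued analytically in $s$. Put $q=1+s/d$. On the complex circle $|s|=20a\le d/2$,

$$\int|p_s|=\Big(\frac{|q|}{\operatorname{Re}q}\Big)^{d/2}\le\exp\Big(\frac d4\Big(\frac{\operatorname{Im}q}{\operatorname{Re}q}\Big)^2\Big)\le e^{k/4}.$$

By Cauchy's formula, the $j$th Taylor coefficient of $p_s$ at $s=0$ has $L^1$ norm at most $e^{k/4}(20a)^{-j}$. The matching moments give

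$$\Big\|\int p_s\,d(\pi_0-\pi_1)(s)\Big\|_1\le2e^{k/4}\sum_{j\ge k}20^{-j}\le n^{-2}.\tag{7}$$

*The types determine the clustering.* Put $U=4\sqrt a$ and $\Gamma=2\gamma U$. Add $K-3$ remote clusters, and divide the other indices into four clouds $P_1,\dots,P_4$ of nearly equal size. The centers of $P_1,P_2$ are $\Gamma$ apart, as are those of $P_3,P_4$. The two pairs are sufficiently far from each other.

Under the first hypothesis, $P_1,P_2$ have type $0$ and $P_3,P_4$ have type $1$. Since $d\ge50L$, chi-squared and binomial tail bounds show that, with high probability,

- every cloud lies within $U/2$ of its center;
- each type $0$ cloud has at least $N$ points at its center;
- any two points of a type $1$ cloud are at least $R$ apart.

Consider the clusters $P_1$, $P_2$, $P_3\cup P_4$ and the remote clusters. The first two have width at most $U$, gap at least $\Gamma/2=\gamma U$, and minimum sparsity $\tau$. The third has width at most $2\Gamma$ and an arbitrarily large gap. Its points satisfy $\epsilon_{N'}\ge R$, because $N'\ge2$. Thus

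$$A_{\rm in}\le\max\Big\{\frac U\tau,\frac{2\Gamma}R\Big\},\qquad A_{\rm out}\ge\frac{\Gamma}{2\tau}.$$

For $\tau\le R/(4\gamma)$, this clustering is $(\gamma,\tau)$-unambiguous.

Under the second hypothesis the types are exchanged, so the unambiguous clustering has clusters $P_1\cup P_2$, $P_3$, $P_4$. By (7), the two laws of the observations are within $1/n$ in total variation. The two success probabilities of any estimator therefore sum to at most $1+o(1)$. ∎

If $d<50L$, or if $\sqrt L$ is the larger term in $\tau_3$, Theorem 1(b) follows from Lemma 7. Otherwise it follows from Lemma 8.

## VI. Algorithm and Proof of Theorem 2

Part (b) is Lemma 7. For part (a), we find a short list of averages containing one near every clean point. Certification is not needed.

For each set $S$ of $N$ indices, let $u_S$ be the average of its clean points and $\mu_S$ the average of its observations in view 1. Put $\eta^2=L+\sqrt{dL/N}$ and $\beta=L/(4\eta^2)$. Then $\beta\le1/4$ and $2\beta^2d/N\le L$.

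**Algorithm 2: Sampling a list of averages**

1. Draw a tuple $\mathcal S=(S_0,\dots,S_n)$ of $N$-element sets with probability proportional to
$$\exp\Big(-\beta\sum_{i=1}^n\min_{S\in\mathcal S}|y_i^{(2)}-\mu_S|^2\Big).$$
2. Apply Lemma 3 to the averages $u_S$, $S\in\mathcal S$, with zero radii and views 3 and 4. Let $\delta(i,j)$ be the estimated distance between the averages chosen for $i$ and $j$. Set $r_i=\tau$.
3. Build the binary merge tree of Kruskal's algorithm for the links $\hat m$. Output every partition of the indices into $K$ nodes of this tree.

Sampling in Step 1, rather than optimizing, limits how much the list can adapt to the noise in any one neighborhood.

**Lemma 9.** *There is an absolute constant $B$ such that, if $\tau\ge\eta$, then with high probability every $j$ has some $S\in\mathcal S$ with $|u_S-x_j|\le B\epsilon_N(j)$.*

*Proof.* Put $D_i(S)=|x_i-\mu_S|^2-d/N$. Apply (1) with $s^2=1/N$ and $t=(N+2)L$. With high probability, for all $i$ and $S$,

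$$\tfrac12|x_i-u_S|^2-O(\eta^2)\le D_i(S)\le2|x_i-u_S|^2+O(\eta^2).\tag{8}$$

Condition on a first view satisfying (8). Let $z_i'$ be the noise in view 2, and set

$$\varphi_i(S)=\exp\big(-\beta D_i(S)-2\beta\langle z_i',x_i-\mu_S\rangle\big).$$

The law $\pi$ of $\mathcal S$ is proportional to $\prod_i\max_{S\in\mathcal S}\varphi_i(S)$. Gaussian integration gives

$$\mathbb E\,\varphi_i(S)^{\pm1}=\exp\big(\mp\beta D_i(S)+2\beta^2(D_i(S)+d/N)\big).\tag{9}$$

Fix $j$, write $r=\epsilon_N(j)\ge\eta$, and let $S_*$ consist of $N$ indices whose points are within $r$ of $x_j$. Call a tuple *bad* if all its sets satisfy $|u_S-x_j|>Br$. Define $\pi'$ like $\pi$, but omitting the factors with $i\in S_*$. Then $\pi'$ is independent of $(z_i')_{i\in S_*}$, and

$$\pi(\text{bad})\le\frac{V\,W}{\pi'(S_*\in\mathcal S)},\tag{10}$$

where

$$V=\mathbb E_{\pi'}\Big[\mathbf 1_{\rm bad}\prod_{i\in S_*}\max_{S\in\mathcal S}\varphi_i(S)\Big],\qquad W=\prod_{i\in S_*}\varphi_i(S_*)^{-1}.$$

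A tuple has $n+1$ entries, and at most $n$ are needed to attain all the maxima defining its weight. Replacing an unneeded entry by $S_*$, according to a fixed rule, cannot lower that weight. This map is at most $(n+1)n^N$-to-one, so

$$\pi'(S_*\in\mathcal S)\ge\frac1{(n+1)n^N}.$$

Let $i\in S_*$. For large $B$, (8) gives $D_i(S)\ge B^2r^2/4$ for every set in a bad tuple. It also gives $D_i(S_*)\le\kappa_1r^2$, with $\kappa_1$ absolute. Bound each maximum by a sum, and use (9) and independence:

$$\mathbb EV\le\big((n+1)\,n\,e^{-\beta B^2r^2/8}\big)^N,\qquad \mathbb EW\le\big(n\,e^{2\beta\kappa_1r^2}\big)^N.$$

Except with probability $2n^{-2}$, both $V$ and $W$ are at most $n^2$ times these bounds. Since $\beta r^2\ge L/4$, (10) is then at most $n^{-2}$ for a sufficiently large absolute $B$. A union bound over $j$ finishes the proof. ∎

By Lemma 9 and Lemma 3 with $\omega=1/N$, Step 2 produces an $O(1)$-sketch. Lemma 2 gives $\hat\epsilon^*(c)<\hat g(c)$, so every $c\in C$ is a node of the merge tree. A partition into $K$ nodes corresponds to a full binary subtree with $K$ leaves containing the root. Their number is at most the Catalan number $\frac1K\binom{2K-2}{K-1}$. This proves Theorem 2.

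## VII. Conclusion

We determined, up to constants, the Gaussian noise threshold for recovering unambiguous clusterings, for large fixed margins and for fixed margins in $(1,3/2]$. At large margins, the two conditions of [1] have different statistical costs. Finding the gaps benefits from averaging $N_p$ points. Comparing density peaks improves on pairwise distance estimates by at most a logarithmic factor.

Our constants are large, and we make no claim of practical performance. We have not treated margins between $3/2$ and $\gamma_0$, unknown noise covariance, or the running time needed for Theorem 2. The clouds in Lemma 8 are intrinsically high-dimensional, so that converse does not exclude better thresholds for data of low intrinsic dimension.

## References

[1] K. Mazooji and I. Shomorony, "Guaranteed recovery of unambiguous clusters," arXiv:2501.13093, 2025.

[2] K. Chaudhuri and S. Dasgupta, "Rates of convergence for the cluster tree," *NIPS*, 2010.

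[3] S. Balakrishnan, S. Narayanan, A. Rinaldo, A. Singh, and L. Wasserman, "Cluster trees on manifolds," *NIPS*, 2013.

[4] F. Chazal, L. Guibas, S. Oudot, and P. Skraba, "Persistence-based clustering in Riemannian manifolds," *J. ACM*, 2013.

[5] A. Abdullah, A. Andoni, R. Kannan, and R. Krauthgamer, "Spectral approaches to nearest neighbor search," *FOCS*, 2014.

[6] H. Huang, P. Jiradilok, and E. Mossel, "Denoising distances in metric measure spaces," arXiv:2606.18301, 2026.

[7] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Ann. Statist.*, 2022.

[8] B. Even, C. Giraud, and N. Verzelen, "Computation-information gap in high-dimensional clustering," *COLT*, 2024.

[9] A. Liu and J. Li, "Clustering mixtures with almost optimal separation in polynomial time," *STOC*, 2022.

[10] I. Diakonikolas and D. M. Kane, "Implicit high-order moment tensor estimation and learning latent variable models," arXiv:2411.15669, 2024.

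[11] A. Carpentier and N. Verzelen, "The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions," arXiv:2611.25163, 2026.

[12] A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen, "Estimating minimum effect with outlier selection," *Ann. Statist.*, 2021.

[13] I. Diakonikolas, G. Iakovidis, D. M. Kane, and T. Pittas, "Efficient multivariate robust mean estimation under mean-shift contamination," arXiv:2502.14772, 2025.

[14] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[15] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.

[16] H. Buhrman, I. Newman, H. Röhrig, and R. de Wolf, "Robust polynomials and quantum algorithms," *Theory Comput. Syst.*, 2007.

[17] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

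[18] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: splitting a single data point," *J. Amer. Statist. Assoc.*, 2025.

[19] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

## VIII. Appendix

### A. Small Margins

*Proof of Theorem 3(a).* Choose $\theta\in(0,1)$ with $\big(\frac{1+\theta}{1-\theta}\big)^2<\gamma$. For large $\kappa_\gamma$, the debiased distances have error at most $\theta\tau$. Let $r_i$ be the larger of $\tau$ and the $N$th smallest debiased distance from $i$. Then $r_i/\epsilon_N(i)$ and $\hat\epsilon(i,j)/\epsilon(i,j)$ lie in $[1-\theta,1+\theta]$. Since $\epsilon_N\ge\epsilon_{N'}$, both hypotheses of Lemma 1 hold. ∎

*Proof of Theorem 3(b).* By Lemma 7, we may assume that $d/L$ exceeds a large absolute constant. We hide a single link.

Define $r$ and $\Gamma$ by $r^4=dL/4$ and $r^2=3\Gamma^2/16$. Along a coordinate axis, center four *halos* at $\Gamma/4$, $3\Gamma/4$, $5\Gamma/4$ and $7\Gamma/4$. Each has $b=\lfloor n/10\rfloor$ points, displaced from its center by independent $\mathcal N(0,(r^2/d)I)$ vectors. Add $K-2$ remote clusters. Divide the remaining points nearly equally among three *cores* of coincident points at $0$, $\Gamma$ and $2\Gamma$. Attach each halo to its nearest core, forming groups $P_1,P_2,P_3$.

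Under the first hypothesis, choose $J$ uniformly from $\{1,\dots,b\}$, and give the $J$th points of the first two halos the same displacement. Under the second hypothesis, do this for the last two halos. The chosen pair is at distance $\Gamma/2$.

By (1), with high probability all other squared distances are within $1\%$ of their expectations. The expectation is $\Gamma^2/4$ between a halo point and its core, and at least $5\Gamma^2/8$ between different groups. Under the first hypothesis, the clusters $P_1\cup P_2$ and $P_3$ therefore have

$$\epsilon^*(c)\le\Gamma\sqrt{1.01/4},\qquad g(c)\ge\Gamma\sqrt{0.99\cdot5/8},$$

provided $\tau\le\Gamma/2$. The ratio of these bounds exceeds $3/2$. Every cluster has minimum sparsity $\tau$, so $A_{\rm out}/A_{\rm in}>3/2$ as well. The clustering is $(3/2,\tau)$-unambiguous. Under the second hypothesis, the same holds with clusters $P_1$ and $P_2\cup P_3$.

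Compare either law of the observations with the law having no chosen pair. The two chosen observations have coordinatewise correlation $q\le r^2/d$. The $b$ possible pairs are disjoint, so the chi-squared divergence is

$$\frac{(1-q^2)^{-d}-1}{b}\le\frac{e^{2r^4/d}}b=\frac{\sqrt n}{b}=o(1).$$

The two hypotheses are thus $o(1)$ apart in total variation. Recovery is impossible for all $\tau\le\Gamma/2$, and $\Gamma$ has order $(dL)^{1/4}$. ∎
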